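\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\N}{\mathcal N}
\newcommand{\Ob}{\mathcal O}
\newcommand{\F}{\mathcal F}
\newcommand{\Ev}{\mathcal E}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\logistic}{logistic}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Inference for Stochastic Block Models\\ when the Sampling Design is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network survey reveals the ties of those who answer it, and who answers may depend on the ties. We determine how well a Stochastic Block Model (SBM) with $n$ nodes and density of order $p$ can be estimated when this dependence is unknown. If the design depends on the network only through blocks and degrees, in any way whatever, it need not be modeled. An explicit estimator then recovers the blocks, converges at the complete-data rate $\sqrt p/n$, and is asymptotically normal with minimax variance when response rates are stable. If a node's response may also depend on who its neighbors are, the minimax rate drops to $\sqrt{p/(n\log n)}$ for polynomially growing degrees, even when every node answers with probability at least $0.99$. If an adversary chooses the non-respondents, the minimax rate is $\sqrt{p/n}$, and the first estimator attains it.

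\medskip\noindent Stochastic Block Model $\cdot$ Missing not at random $\cdot$ Minimax estimation $\cdot$ Capture--recapture
\end{abstract}

\section{Introduction}

Social networks are often collected by interview. A dyad is documented as soon as one of its two members responds, so the missing data form the subgraph induced by the non-respondents. When response depends on the ties, the data are Not Missing At Random (NMAR), and the likelihood methods designed for Missing At Random (MAR) samples \citep{HG} lose their justification.

\citet{TBC} brought this question to the Stochastic Block Model (SBM). They specify several parametric NMAR designs, among them class sampling and star degree sampling, derive a variational algorithm for each, and choose among the designs with an information criterion. In their applications the conclusions change with the design that is fitted. They leave asymptotic theory open, and they exclude designs of unknown form, adversarial ones in particular.

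In practice one seldom knows more than that the sampling is node-centered. This paper asks what can be inferred in that situation. With independent observations, an unknown NMAR mechanism generally rules out parametric rates. Networks are different because each edge has two chances of being reported. Whether this redundancy suffices turns out to depend on what the design is allowed to see.

\paragraph*{Contributions.} Let $p$ be the order of the connection probabilities. We obtain their minimax rate of estimation over three classes of designs, defined in Section~\ref{sec:classes}.

\begin{center}
\begin{tabular}{lcl}
What is known about the design & Minimax rate & \\ \hline
It depends only on blocks and degrees & $\sqrt p/n$ & Theorems~\ref{th:clt} and~\ref{th:eff}\\
Response probabilities are bounded below & $\sqrt{p/(n\log n)}$ & Theorem~\ref{th:self}\\
A fraction of each block responds & $\sqrt{p/n}$ & Theorem~\ref{th:adv}\\ \hline
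\end{tabular}
\end{center}

\begin{enumerate}
\item[i)] The first class contains the star, class and star degree samplings of \citet{TBC}, and any adversary who sees all blocks and degrees. One estimator covers the whole class at the complete-data rate. On the logit scale, it adds the density of the respondents' rows to that of their columns and subtracts the density among respondents. We give its limit law and show that its variance is minimax. By contrast, MAR inference can lose a factor $\sqrt n$ under star degree sampling (Proposition~\ref{pr:mar}).
\item[ii)] The lower bound in the second line holds already for nodes that decide separately, from their own ties and from hidden traits. Letting response depend on who the neighbors are therefore costs a factor $\sqrt{n/\log n}$, for every method.
\item[iii)] The third line comes from a coupling. Two SBMs at distance $c\sqrt{p/n}$ can be made to agree on all dyads except those inside a small set of nodes. The estimator of i) is rate-optimal here too.
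\end{enumerate}

\paragraph*{Related works.} For complete data, likelihood and variational estimators are studied by \citet{CDP} and \citet{BCCZ}. \citet{MT} extend asymptotic normality to dyads missing completely at random, and remark that each NMAR design calls for its own procedure and analysis. \citet{GK} give minimax rates when dyads are sampled independently of their values. For node-centered samples, \citet{LWLZ} and \citet{SZ} impute the missing subgraph, the latter by a local two-way additive fit. In these works selection does not depend on the realized ties. We know of no earlier limit theorem or minimax rate for the SBM under unknown tie-dependent non-response.

\citet{Ma} show that a Gaussian mean can be estimated at rate $1/\sqrt{\log n}$ from independent NMAR data whose observation probability is bounded below. Our upper bound in Theorem~\ref{th:self} borrows their idea that the tails remain informative. The lower bound needs a different construction, because the row of a non-respondent is mostly observed. \citet{AJKSZ} obtain the order $\sqrt{p/n}$, up to logarithms, for Erd\H os--R\'enyi graphs when an adversary rewires a fraction of the nodes. Our adversary falsifies nothing and only erases an induced subgraph at a known location, so their lower bound does not apply.

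Our estimator is a log-odds version of dual-system, or capture--recapture, estimation \citep{SD}. Its analysis conditions on degrees, as \citet{Graham} does to remove node effects, and combines edge switchings with Stein's method \citep{Stein}, as \citet{Johnson} does for cycle counts. The centering in Lemma~\ref{le:clt} agrees with the edge probabilities that \citet{LW} find for graphs with given degrees. The clustering step is a standard spectral method \citep{LR} followed by Lloyd iterations \citep{LZ}.

\section{Statistical framework}

\subsection{Stochastic Block Model}

The nodes of $\N=\{1,\dots,n\}$ receive independent labels $Z_i\in\{1,\dots,Q\}$ with distribution $\alpha$. Given $Z$, the adjacency matrix $Y$ is symmetric with zero diagonal, and its entries $Y_{ij}$, $i<j$, are independent Bernoulli variables with means $\pi_{Z_iZ_j}$. We write
\[
\N_q=\{i:Z_i=q\},\qquad n_q=|\N_q|,\qquad D_{i\ell}=\sum_{j\in\N_\ell}Y_{ij},\qquad \sigma_{q\ell}^2=\pi_{q\ell}(1-\pi_{q\ell}).
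\]
The number of dyads between blocks $q$ and $\ell$ is $N_{q\ell}=n_qn_\ell$ if $q\ne\ell$, and $N_{qq}=\binom{n_q}2$.

The number $Q\ge1$ is fixed and known. The density $p=p_n\in(0,1]$ is unknown. We put $d=np$ and assume throughout that $d/\log n\to\infty$. The parameter $(\alpha,\pi)$ ranges over the set $\Theta_n$ defined by
\[
\alpha_q\ge\kappa,\qquad \kappa p\le\pi_{q\ell}\le(1-\kappa)p,\qquad \max_\ell|\pi_{q\ell}-\pi_{q'\ell}|\ge\kappa p\quad(q\ne q'),
\]
where $\kappa>0$ is a constant small enough for all inequalities to be strictly feasible.

\subsection{Sampled data}

A \emph{node-centered design} is a conditional law, given $(Y,Z)$, of a response vector $S\in\{0,1\}^n$. We observe $S$, and we observe $Y_{ij}$ whenever $S_i=1$ or $S_j=1$. Let
\[
\Ob=\{i:S_i=1\},\qquad \Ob_q=\Ob\cap\N_q,\qquad \bar\rho_q=|\Ob_q|/n_q .
\]
We always assume that, for some constant $\rho_0>0$,
\begin{equation}\label{eq:R}
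\P\big(\min_q\bar\rho_q\ge\rho_0\big)\to1 .
\end{equation}
Parameters and designs may vary with $n$. We call $r_n$ the \emph{minimax rate} over a class of designs if some estimator of $\pi$ has error $O_P(r_n)$ along every sequence of parameters in $\Theta_n$ and designs in the class, and none has error $o_P(r_n)$ along every such sequence. Upper bounds hold up to a permutation of the labels. Lower bounds hold even if $Z$ is revealed.

\subsection{Classes of sampling designs}\label{sec:classes}

\begin{definition}[Degree-driven sampling]
The vector $S$ is independent of $Y$ given $Z$ and the array $D=(D_{i\ell})$.
\end{definition}

In star, class and star degree sampling, the nodes respond independently with respective probabilities $\rho$, $\rho_{Z_i}$ and $\logistic(a+b\sum_\ell D_{i\ell})$. All three designs are degree-driven. So is the rule that silences the best connected half of each block.

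\begin{definition}[Self-selection]
There are hidden traits $U=(U_i)$, independent of $(Y,Z)$, such that given $(Y,Z,U)$ the $S_i$ are independent and the law of $S_i$ depends on $Y$ only through its $i$th row.
\end{definition}

\begin{definition}[Positive sampling]
Let $0<\gamma<1$. A design is $\gamma$-positive if it can be realized with $S_i\ge S_i^0$ for all $i$, where the $S^0_i$ are i.i.d.\ Bernoulli$(1-\gamma)$ variables independent of $(Y,Z)$.
\end{definition}

The $S_i^0$ are not observed. Positivity holds, for example, if the nodes respond independently given $(Y,Z)$ with probabilities at least $1-\gamma$. A degree-driven design need not be positive.

\section{Design-free inference}

\subsection{The estimator}

For $A,B\subset\N$, let $\bar Y(A,B)$ be the average of $Y_{ij}$ over $i\in A$, $j\in B$, $i\ne j$. It is observed as soon as $A\subset\Ob$ or $B\subset\Ob$. Estimated labels $\hat Z$ define sets $\hat\N_q$ and $\hat\Ob_q=\Ob\cap\hat\N_q$.

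\begin{algo}\label{al}\leavevmode
\begin{enumerate}
\item Compute a best rank-$Q$ approximation of the observed matrix $Y_{\N\times\Ob}$. Obtain $\hat Z$ by solving $Q$-means on its rows up to a constant factor.
\item Repeat $\lceil\log n\rceil$ times, simultaneously for all $j$:
\[
\hat Z_j\leftarrow\arg\min_q\max_\ell\big|\bar Y(\{j\},\hat\Ob_\ell)-\bar Y(\hat\N_q,\hat\Ob_\ell)\big| .
\]
\item Return $\hat Z$, $\hat\alpha_q=|\hat\N_q|/n$, and the matrix $\hat\pi$ given by
\begin{equation}\label{eq:est}
\logit\hat\pi_{q\ell}=\logit\bar Y(\hat\Ob_q,\hat\N_\ell)+\logit\bar Y(\hat\N_q,\hat\Ob_\ell)-\logit\bar Y(\hat\Ob_q,\hat\Ob_\ell).
\end{equation}
\end{enumerate}
\end{algo}

The output is arbitrary if an expression is undefined. The algorithm runs in polynomial time and uses no information about the design. Informally, selecting the rows shifts the log-odds of an edge, selecting the columns shifts them again, and \eqref{eq:est} cancels both shifts if they add up.

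\subsection{Degree-driven designs}

For $\rho\in(0,1]^Q$, put
\[
\omega_{q\ell}(\rho)=\frac{(1-\rho_q)(1-\rho_\ell)}{\rho_q\rho_\ell}.
\]

\begin{theorem}\label{th:clt}
Consider any sequence of degree-driven designs.
\begin{enumerate}
\item[i)] $\P(\hat Z=Z)\to1$ and $\hat\pi-\pi=O_P(\sqrt p/n)$.
\item[ii)] Suppose that the response rates are stable, in the sense that $\bar\rho-\E[\bar\rho\mid Z]\to0$ in probability. Then the variables
\[
\sqrt{\frac{N_{q\ell}}{\sigma^2_{q\ell}\,(1+\omega_{q\ell}(\bar\rho))}}\;(\hat\pi_{q\ell}-\pi_{q\ell}),\qquad q\le\ell,
\]
converge jointly to independent standard normal variables.
\end{enumerate}
\end{theorem}

The proofs of the theorems are given in the supplementary materials. By i), $\hat\alpha$ equals the complete-data estimator with probability tending to one, and the variance in ii) can be estimated by plug-in. This gives confidence intervals that require no model for the design. The stability condition is automatic in the usual cases.

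\begin{proposition}
Suppose that, given $(Y,Z)$, the nodes respond independently, each with a probability depending only on $Z$ and its own row. Then the response rates are stable.
\end{proposition}

\begin{proof}
Condition on $Z$ and let $b_{ij}=\Cov(S_i,Y_{ij})/\sigma_{Z_iZ_j}$. Bessel's inequality gives $\sum_jb_{ij}^2\le1$. The variables $S_i$ and $S_j$ are independent given the binary variable $Y_{ij}$, so $\Cov(S_i,S_j)=b_{ij}b_{ji}$. Hence $|\Ob_q|$ has variance at most $2n$.
\end{proof}

The next result shows that the factor $1+\omega_{q\ell}$ cannot be reduced.

\begin{theorem}\label{th:eff}
Let $(\alpha,\pi)\in\Theta_n$ with $\alpha$ and $\pi/p$ fixed. Fix $\rho\in(0,1)^Q$ and $q\le\ell$, and let $N=n^2\alpha_q\alpha_\ell/(1+\1_{q=\ell})$. Let $\pi^t$ be obtained by adding $t\sigma_{q\ell}/\sqrt N$ to $\pi_{q\ell}=\pi_{\ell q}$. For each $t\in\mathbb R$ there is a sequence of degree-driven designs under which $\bar\rho\to\rho$ in probability, such that every estimator $\tilde\pi_{q\ell}$ satisfies
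\[
\sup_{I\subset\mathbb R\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}\ \E_t\,L\Big(\frac{\sqrt N}{\sigma_{q\ell}}\,|\tilde\pi_{q\ell}-\pi^t_{q\ell}|\Big)\ \ge\ \E\,L\Big(\sqrt{1+\omega_{q\ell}(\rho)}\,|G|\Big).
\]
Here $G$ is standard normal and $L\ge0$ is any bounded, continuous, non-decreasing function.
\end{theorem}

By Theorem~\ref{th:clt}, $\hat\pi_{q\ell}$ attains this bound. If the design were known to be class sampling, the variance factor would be $1/\{1-(1-\rho_q)(1-\rho_\ell)\}$. At a response rate of $80\%$, not knowing the design raises the factor only from $1.042$ to $1.063$. At $50\%$ it raises it from $4/3$ to $2$.

Wrongly assuming MAR costs much more. For $Q=1$, the MAR likelihood and variational estimators both equal the density $\hat\pi_{\rm MAR}$ of the observed dyads.

\begin{proposition}\label{pr:mar}
Let $Q=1$ and $G_i=(D_{i1}-(n-1)\pi)/(\sigma\sqrt{n-1})$. Under star degree sampling with probabilities $\logistic(bG_i)$, where $b\neq0$ is fixed,
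\[
\frac{\sqrt n}{\sigma}(\hat\pi_{\rm MAR}-\pi)\to\frac43\,\E[G\logistic(bG)]\ne0\quad\text{in probability.}
\]
\end{proposition}

\section{Inference beyond degree-driven designs}

\subsection{Self-selection and positive designs}

One might hope that two chances of reporting each edge are enough whenever the nodes decide separately. They are not.

\begin{theorem}\label{th:self}
Fix $0<\gamma<1$.
\begin{enumerate}
\item[i)] There is $c_0>0$ with the following property. If $(\alpha,\pi^0),(\alpha,\pi^1)\in\Theta_n$ and
\[
\max_{q,\ell}|\pi^1_{q\ell}-\pi^0_{q\ell}|\le c_0\sqrt{\frac p{n\log n}},
\]
then there are two $\gamma$-positive self-selection designs, one for each parameter, under which the joint laws of $Z$ and the observed data are at total variation distance $O(n^{-2})$.
\item[ii)] If $d\ge n^\epsilon$ for a known $\epsilon>0$, the estimator \eqref{eq:tail} below has error $O_P\big(\sqrt{p/(n\log n)}\big)$ under every sequence of $\gamma$-positive designs.
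\end{enumerate}
Thus, when $d\ge n^\epsilon$, this is the minimax rate over $\gamma$-positive designs, with or without the restriction to self-selection.
\end{theorem}

The designs in i) are close to star degree sampling. One value of the hidden trait leads to refusal. For the other nodes, the log-probability of response is a truncated linear function of the ties, with coefficients that depend on the trait at the other end.

The estimator in ii) uses large degrees. Let $\tau=n^{-\epsilon/4}$ and let $z_n$ be the upper $\tau$-quantile of the standard normal law. Let $H_{q\ell}$ be the $\lceil n\tau\rceil$th largest of the observed numbers $\hat D_{i\ell}=\sum_{j\in\hat\N_\ell}Y_{ij}$, $i\in\hat\Ob_q$. Set
\begin{equation}\label{eq:tail}
\check\pi_{q\ell}=\frac{H_{q\ell}}{|\hat\N_\ell|}-z_n\sqrt{\frac{\hat\pi_{q\ell}(1-\hat\pi_{q\ell})}{|\hat\N_\ell|}} .
\end{equation}

\subsection{Adversarial designs}

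\begin{theorem}\label{th:adv}
The minimax rate over all node-centered designs is $\sqrt{p/n}$. More precisely:
\begin{enumerate}
\item[i)] Under any sequence of designs, Algorithm~\ref{al} mislabels a fraction $O_P(1/d)$ of the nodes, and $\hat\pi-\pi=O_P(\sqrt{p/n})$.
\item[ii)] For all $\gamma,\varepsilon\in(0,1)$ there is $c_0>0$ with the following property for large $n$. If $(\alpha,\pi^0),(\alpha,\pi^1)\in\Theta_n$ and $\max_{q,\ell}|\pi^1_{q\ell}-\pi^0_{q\ell}|\le c_0\sqrt{p/n}$, there are two designs, each always leaving at most a fraction $\gamma$ of non-respondents in every block, under which the joint laws of $Z$ and the observed data are at total variation distance at most $\varepsilon$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

For node-centered samples of an SBM, the assumption that matters is which features of the network influence response. If these are blocks and degrees, the form of the design can be left unspecified at the price of an explicit variance factor. If hidden traits of the neighbors also matter, the observed dyads, of order $n^2$ in number, are in the worst case worth only about $n\log n$ independent ones.

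Some questions remain. Theorem~\ref{th:eff} is a minimax statement, and a smaller variance may be possible at particular designs. For self-selection without positivity, our bounds leave a gap of $\sqrt{\log n}$. We have not treated unknown $Q$, bounded degrees, or the NMAR variational estimators themselves. Finally, the restriction to node-centered designs is needed. If edges and non-edges are observed independently with two unknown probabilities, $\pi$ is not identifiable already for $Q=1$.

\appendix
\section*{Supplementary materials}

The positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is large. Unless stated otherwise, estimates are conditional on $Z$ and uniform over the event $\min_qn_q\ge\kappa n/2$, whose probability tends to one. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm.

\section{Recovery of the blocks}

Let $P_{ij}=\pi_{Z_iZ_j}$, diagonal included. For distinct $i,k\in\N_q$, let
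\[
W^\ell_{ik}=\sum_{l\in\N_\ell\setminus\{i,k\}}Y_{il}(1-Y_{kl}).
\]
With $\varepsilon_n=(\log n/d)^{1/4}$, let $\Ev$ be the event that, for all indices,
\[
\|Y-P\|\le C\sqrt d,\qquad |D_{i\ell}-n_\ell\pi_{Z_i\ell}|\le\varepsilon_nd,\qquad |W^\ell_{ik}-n_\ell\sigma^2_{q\ell}|\le\varepsilon_nd .
\]
Theorem~5.2 of \citet{LR} states that, for independent edges with probabilities at most $d/n$ and $d\ge\log n$, one has $\|Y-\E Y\|\le C_r\sqrt d$ with probability at least $1-n^{-r}$, for any fixed $r$. Together with Bernstein's inequality for the binomial variables $D_{i\ell}$ and $W^\ell_{ik}$, this gives $\P(\Ev^c)=O(n^{-10})$.

Suppose $|A|,|B|\ge cn$ and $|A\setminus\N_q|,|B\setminus\N_\ell|\le m$. On $\Ev$, however $A$ and $B$ were chosen,
\begin{equation}\label{eq:dens}
|\bar Y(A,B)-\pi_{q\ell}|\le C\big(\sqrt{p/n}+pm/n\big).
\end{equation}
Call a node $j$ \emph{atypical} if $|((Y-P)\1_{\Ob_\ell})_j|>\kappa p|\Ob_\ell|/10$ for some $\ell$. Let $m_*$ be the number of atypical nodes.

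\begin{lemma}\label{le:clust}
On $\Ev\cap\{\min_q\bar\rho_q\ge\rho_0\}$, we have $m_*\le C/p$, and Algorithm~\ref{al} mislabels at most $2m_*$ nodes.
\end{lemma}

\begin{proof}
We have $\sum_\ell\|(Y-P)\1_{\Ob_\ell}\|^2\le Cnd$, and each atypical node contributes at least $cd^2$. So $m_*\le Cn/d=C/p$.

The matrix $P_{\N\times\Ob}$ has $Q$ distinct rows, at mutual squared distances at least $cpd$. The rank-$Q$ approximation in step 1 differs from it by a matrix of rank at most $2Q$ and norm at most $2\|Y-P\|$, hence of squared Frobenius norm at most $Cd$. Since $P_{\N\times\Ob}$ is a candidate for $Q$-means, the matrix of fitted centers is also within squared Frobenius distance $Cd$ of it. Thus, for all but $C/p=o(n)$ nodes, the distance from the center to the true row is less than half the minimal distance between rows. Such nodes have different centers when they lie in different blocks. Every block contains some of them and there are only $Q$ centers, so they are all correctly labeled.

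Now suppose that the current labels have $m\le C/p$ errors. By \eqref{eq:dens}, $\bar Y(\hat\N_q,\hat\Ob_\ell)=\pi_{q\ell}+o(p)$. Moreover,
\[
\sum_{i\in\hat\Ob_\ell}Y_{ij}=|\hat\Ob_\ell|\pi_{Z_j\ell}+O(pm)+\big((Y-P)\1_{\Ob_\ell}\big)_j+\big((Y-P)(\1_{\hat\Ob_\ell}-\1_{\Ob_\ell})\big)_j .
\]
The last vector has squared norm at most $Cdm$, so at most $Cm/d$ of its coordinates exceed $\kappa p|\Ob_\ell|/10$ in absolute value. Any node that is neither exceptional in this sense nor atypical satisfies $\max_\ell|\bar Y(\{j\},\hat\Ob_\ell)-\pi_{Z_j\ell}|\le\kappa p/5+o(p)$, and therefore receives its true label. One iteration thus leaves at most $m_*+Cm/d$ errors. After $\lceil\log n\rceil$ iterations, at most $2m_*+n(C/d)^{\log n}<2m_*+1$ remain.
\end{proof}

\section{Degree-driven designs}

Let $\F=\sigma(Z,D,S)$. Given $Z$, both the SBM probability of $Y$ and the law of $S$ depend on $Y$ only through $D$. Hence, given $\F$, the graph is uniform among those with block degrees $D$. In particular, the subgraphs attached to different pairs $q\le\ell$ are conditionally independent.

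For distinct nodes $i,k\in\N_q$ and $j,l\in\N_\ell$, let
\[
J_{ikjl}=Y_{ij}Y_{kl}(1-Y_{il})(1-Y_{kj}).
\]
The \emph{switching} that replaces the edges $ij,kl$ by $il,kj$ preserves $D$. It is therefore a bijection from $\{J_{ikjl}=1\}$ to $\{J_{kijl}=1\}$ that preserves conditional probabilities given $\F$.

\begin{lemma}\label{le:typ}
Under degree-driven designs, $\P(m_*=0)\to1$.
\end{lemma}

\begin{proof}
Fix $j\in\N_\ell$, a block $q$ and a constant $\eta>0$. Put $A=\Ob_q\setminus\{j\}$, $A'=\N_q\setminus(\Ob_q\cup\{j\})$,
\[
X=\sum_{i\in A}Y_{ij},\qquad \mu=\frac{D_{jq}|A|}{|A|+|A'|}.
\]
A switching with $i\in A$, $k\in A'$ and any $l$ lowers $X$ by one. The numbers of such switchings and of their inverses are
\[
K_-=\sum_{i\in A,k\in A'}Y_{ij}(1-Y_{kj})W^\ell_{ki},\qquad K_+=\sum_{i\in A,k\in A'}Y_{kj}(1-Y_{ij})W^\ell_{ik},
\]
so $\E[K_-\1_{X=x+1}\mid\F]=\E[K_+\1_{X=x}\mid\F]$. On $\Ev$ we have $K_\pm=(1+O(\varepsilon_n))\,n_\ell\sigma_{q\ell}^2\,g_\pm(X)$, where
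\[
g_-(x)=x(|A'|-D_{jq}+x),\qquad g_+(x)=(D_{jq}-x)(|A|-x).
\]
Note that $g_-(x)-g_+(x)=(|A|+|A'|)(x-\mu)$.

Let $w(x)=\P(X=x,\Ev\mid\F)$. We may assume $D_{jq}\le2d$, since otherwise $w=0$. On the range of possible values of $X$, the function $g_-$ is increasing and $g_+\le2nd$. For $x\ge\mu+\eta d$ with $x+1$ in this range, it follows that $g_-(x+1)\ge g_+(x)+cnd$, and so $g_+(x)/g_-(x+1)$ is bounded away from one. As $K_+\le n^3$, we obtain
\[
w(x+1)\le(1-c)w(x)+n^3\P(\Ev^c\mid\F),\qquad x\ge\mu+\eta d,
\]
with $c$ depending on $\eta$. Iterating, summing over $x$ and taking expectations,
\[
\P(X\ge\mu+2\eta d)\le n(1-c)^{\eta d-1}+Cn^4\P(\Ev^c)=O(n^{-6}).
\]
Exchanging $A$ and $A'$ gives the lower tail. On $\Ev$, $\mu=|\Ob_q|\pi_{q\ell}+o(d)$. We conclude by taking $\eta$ small and using \eqref{eq:R} and a union bound over $j$ and $q$.
\end{proof}

Fix $q\le\ell$. Let $s=1+\1_{q=\ell}$, $M=n_qn_\ell$, $\bar\pi=\bar Y(\N_q,\N_\ell)$, $\bar\sigma^2=\bar\pi(1-\bar\pi)$ and $\bar\omega=\omega_{q\ell}(\bar\rho)$. For $i\in\N_q$ and $j\in\N_\ell$, put
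\[
\xi_{ij}=(Y_{ij}-\bar\pi)\1_{i\ne j},\qquad u_i=S_i/\bar\rho_q-1,\qquad v_j=S_j/\bar\rho_\ell-1 .
\]
The entries of each of $\xi$, $u$ and $v$ sum to zero, and $\|u\|^2\|v\|^2=M\bar\omega$. Define
\[
x=\frac{u^\top\xi\1}M,\qquad y=\frac{\1^\top\xi v}M,\qquad z=\frac{u^\top\xi v}M,\qquad T=z-\frac{1-2\bar\pi}{\bar\sigma^2}\,xy .
\]
The quantities $\bar\pi,u,v,x,y$ are $\F$-measurable.

\begin{lemma}\label{le:clt}
Let $X=\sqrt{M/s}\,T/\bar\sigma$. Under degree-driven designs, for every $t_0>0$,
\[
\sup_{|t|\le t_0}\big|\E[e^{\mathrm itX}\mid\F]-e^{-\bar\omega t^2/2}\big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
We work on the $\F$-measurable event where $\min_q\bar\rho_q\ge\rho_0$ and $|\bar\pi-\pi_{q\ell}|\le C\sqrt{p/n}$, whose probability tends to one. There the entries of $u,v$ are bounded, and $\|\xi\|\le C\sqrt d$ if $\Ev$ also holds.

\emph{Step 1: an exact identity.} Write $J=J_{ikjl}$ and $\Delta=(u_i-u_k)(v_j-v_l)$, and let $\sum^*$ denote summation over quadruples of distinct nodes. A switching changes $Mz$ by $-s\Delta$. It therefore changes $X$ by $-h\Delta$, where $h=\sqrt{s/M}/\bar\sigma\asymp(nd)^{-1/2}$. Exchanging $i$ and $k$ changes the sign of $\Delta$, so for every function $g$,
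\begin{equation}\label{eq:stein}
\E\Big[\sum\nolimits^*\Delta J\,\{g(X)+g(X-h\Delta)\}\Bigm|\F\Big]=0 .
\end{equation}

\emph{Step 2: two estimates.} We claim that on $\Ev$,
\begin{align}
2\sum\nolimits^*\Delta J&=4M^2\bar\sigma^2T+O(nd^{3/2}),\label{eq:drift}\\
\sum\nolimits^*\Delta^2J&=4M^2\bar\sigma^4\bar\omega+O(n^2d^{3/2}).\label{eq:diff}
\end{align}
The left side of \eqref{eq:drift} equals $\sum^*\Delta(J_{ikjl}-J_{kijl})$. For distinct nodes,
\begin{align}
J_{ikjl}&=(\bar\pi+\xi_{ij})(\bar\pi+\xi_{kl})(1-\bar\pi-\xi_{il})(1-\bar\pi-\xi_{kj}),\label{eq:J}\\
J_{ikjl}-J_{kijl}&=\bar\sigma^2(\xi_{ij}+\xi_{kl}-\xi_{il}-\xi_{kj})+(1-2\bar\pi)(\xi_{ij}\xi_{kl}-\xi_{il}\xi_{kj})\notag\\
&\quad+(\xi_{ij}+\xi_{kl})\xi_{il}\xi_{kj}-(\xi_{il}+\xi_{kj})\xi_{ij}\xi_{kl}.\label{eq:JJ}
\end{align}
We first sum these polynomials over all quadruples. After expanding $\Delta$ or $\Delta^2$, each monomial gives a sum in which every index carries a bounded weight. Its $e$ factors $\xi$ form a graph on the indices, whose $f$ components are single points, paths or cycles. A point or a path gives a bilinear form in two vectors of norm $O(\sqrt n)$, and a cycle gives a trace. The sum is therefore
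\begin{equation}\label{eq:count}
O(n^fd^{e/2}).
\end{equation}

Multiply \eqref{eq:JJ} by $\Delta$. Since $\sum\Delta\xi_{ij}=M^2z$ and $\sum\Delta\xi_{ij}\xi_{kl}=-2M^2xy$, the linear and quadratic terms give $4M^2\{\bar\sigma^2z-(1-2\bar\pi)xy\}=4M^2\bar\sigma^2T$. The cubic terms are paths and give $O(nd^{3/2})$.

Multiply \eqref{eq:J} by $\Delta^2$. The constant term gives $\bar\sigma^4\sum\Delta^2=4M^2\bar\sigma^4\bar\omega$. The linear terms have coefficients $O(p)$ and $f=3$, so they give $O(n^2d^{3/2})$. The quadratic terms have $f=2$ and the higher ones have $f=1$, so they give $O(n^2d)$.

It remains to remove the quadruples with a repeated node. As $\Delta=0$ when $i=k$ or $j=l$, these matter only if $q=\ell$. By inclusion--exclusion, we need only bound the sums subject to one of the identifications $i=j$, $k=l$, $i=l$, $k=j$, or to two disjoint ones. Since $\xi$ has zero diagonal, the graph of a non-zero monomial is then contained in a triangle or a double edge, and \eqref{eq:count} applies. The linear terms give $O(pn^2d^{1/2})=O(nd^{3/2})$. The higher terms have $f=1$ and $e\le3$, and give $O(nd^{3/2})$. The constant term, present only in \eqref{eq:J}, gives $O(n^3p^2)=O(n^2d)$. This proves \eqref{eq:drift} and \eqref{eq:diff}.

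\emph{Step 3: the characteristic function.} Take $g(X)=e^{\mathrm itX}$ in \eqref{eq:stein} and expand $g(X-h\Delta)$ to first order. The remainder is controlled by \eqref{eq:diff}, because $|\Delta|^3\le C\Delta^2$. Note that $T=h\bar\sigma^2X$, and divide by $4M^2\bar\sigma^4h\asymp(nd)^{3/2}$. Outside $\Ev$, all the normalized terms are $O(n^4)$. For $\varphi(t)=\E[e^{\mathrm itX}\mid\F]$ and $|t|\le t_0$, we get
\[
|\varphi'(t)+\bar\omega t\varphi(t)|\le C\big(n^{-1/2}+d^{-1/2}+h+n^4\P(\Ev^c\mid\F)\big).
\]
The right side tends to zero in probability. Integrating the derivative of $e^{\bar\omega t^2/2}\varphi(t)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Lemmas~\ref{le:clust} and~\ref{le:typ} give $\P(\hat Z=Z)\to1$, so we may use the true blocks in \eqref{eq:est}. The bound on $\|\xi\|$ shows that $x,y,z$ are $O_P(\sqrt{p/n})$. Lemma~\ref{le:clt} shows that $X$ is tight, that is, $T=O_P(\sqrt p/n)$.

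Put $r_1=\bar\pi+x$, $r_2=\bar\pi+y$ and $r_{12}=\bar\pi+x+y+z$. These are the three densities in \eqref{eq:est}, exactly if $q\ne\ell$, and up to a negligible $O_P(\sqrt p\,n^{-3/2})$ if $q=\ell$. With $w=xy/\bar\sigma^2=O_P(1/n)$, we have the identities
\begin{align*}
r_{12}\bar\pi-r_1r_2&=\bar\pi z-xy=\bar\pi^2\Big(\frac T{\bar\pi}-w\Big),\\
(1-r_{12})(1-\bar\pi)-(1-r_1)(1-r_2)&=-(1-\bar\pi)z-xy=-(1-\bar\pi)^2\Big(\frac T{1-\bar\pi}+w\Big).
\end{align*}
Consequently,
\begin{align*}
\logit r_{12}+\logit\bar\pi-\logit r_1-\logit r_2&=(1+o_P(1))\Big(\frac T{\bar\pi}-w\Big)+(1+o_P(1))\Big(\frac T{1-\bar\pi}+w\Big)\\
&=\frac T{\bar\sigma^2}+o_P\Big(\frac1{n\sqrt p}\Big).
\end{align*}
Inverting the logit gives $\hat\pi_{q\ell}=\bar\pi-T+o_P(\sqrt p/n)$. Restoring the indices,
\[
\frac{\sqrt{N_{q\ell}}}{\sigma_{q\ell}}(\hat\pi_{q\ell}-\pi_{q\ell})=G_{q\ell}-X_{q\ell}+o_P(1),\qquad G_{q\ell}=\frac{\sqrt{N_{q\ell}}}{\sigma_{q\ell}}(\bar\pi_{q\ell}-\pi_{q\ell}).
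\]
Given $Z$, the $G_{q\ell}$ are independent standardized binomial variables, and they are asymptotically normal. This proves i).

The $G_{q\ell}$ are $\F$-measurable, and the $X_{q\ell}$ are independent given $\F$. Under stability, $\omega_{q\ell}(\bar\rho)$ differs by $o_P(1)$ from $\omega^*_{q\ell}=\omega_{q\ell}(\E[\bar\rho\mid Z])$, which depends on $Z$ only. Compute the joint characteristic function of the variables $(G_{q\ell}-X_{q\ell})/\sqrt{1+\omega_{q\ell}^*}$ by conditioning first on $\F$, using Lemma~\ref{le:clt}, and then on $Z$. It converges to $\prod_{q\le\ell}e^{-t_{q\ell}^2/2}$, which proves ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:mar}]
The pair $(G_1,G_2)$ has bounded fourth moments and converges to two independent standard normal variables. By exchangeability and Chebyshev's inequality, $\bar\rho\to1/2$ and $n^{-1}\sum_iS_iG_i\to\mu_b=\E[G\logistic(bG)]$ in probability. Hence $x=y=(2\mu_b+o_P(1))\sigma/\sqrt n$. Lemma~\ref{le:clt} gives $z=O_P(1/n)=o_P(\sigma/\sqrt n)$. There are $n^2(2\bar\rho-\bar\rho^2)+O(n)$ observed ordered pairs, and the sum of $\xi$ over them is $n^2\{2\bar\rho x-\bar\rho^2(2x+z)\}$. So $\hat\pi_{\rm MAR}-\bar\pi=\frac23x+o_P(\sigma/\sqrt n)$, while $\bar\pi-\pi=O_P(\sigma/n)$.
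\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Write $a_q=(1-\rho_q)/\rho_q$, $\omega=a_qa_\ell$, $\sigma=\sigma_{q\ell}$ and $\tau=t/(1+\omega)$. Sums over $ij$ run over the dyads between the two blocks, each counted once, and $\zeta_{ij}=(Y_{ij}-\pi_{q\ell})/(\sigma\sqrt N)$.

Under $\P_t$, the graph has parameter $\pi^t$, and node $i$ responds independently with log-odds $\logit\rho_{Z_i}+\eta_i$. Here
\[
\eta_i=-\tau\frac{a_\ell}{\rho_q}\sum_{j\in\N_\ell\setminus\{i\}}\zeta_{ij}\qquad(i\in\N_q).
\]
The same formula with $q$ and $\ell$ exchanged applies on $\N_\ell$, and $\eta_i=0$ elsewhere. This design is degree-driven. Now put
\[
u_i=S_i/\rho_q-1,\qquad v_j=S_j/\rho_\ell-1,\qquad w_{ij}=1+\omega-a_\ell u_i-a_qv_j .
\]

Under $\P_0$, the graph contributes $t\sum\zeta_{ij}-t^2/2+o_P(1)$ to the log-likelihood ratio of the complete data $(Z,Y,S)$. The design contributes
\[
\sum_i(S_i-\rho_{Z_i})\eta_i-\frac12\sum_i\rho_{Z_i}(1-\rho_{Z_i})\eta_i^2+O\Big(\sum_i|\eta_i|^3\Big).
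\]
The last term is $O_P(n^{-1/2})$. The sum $\sum_{i\in\N_q}(\sum_j\zeta_{ij})^2$ has conditional mean $(1+\1_{q=\ell})N_{q\ell}/N$ and variance $O(1/n)$, and $N_{q\ell}/N\to1$ in probability. Therefore
\begin{equation}\label{eq:lan}
\log\frac{d\P_t}{d\P_0}=\tau\sum w_{ij}\zeta_{ij}-\frac{\tau^2V}2+o_P(1),\qquad V=(1+\omega)^2+a_\ell^2a_q+a_q^2a_\ell .
\end{equation}

Consider a second model $\tilde\P_t$. In it, $S$ is drawn first, by class sampling with probabilities $\rho$. The dyads are then drawn independently, those between the two blocks with means $\pi_{q\ell}+\tau w_{ij}\sigma/\sqrt N$ and the others as under $\P_0$. Its likelihood ratio with respect to $\P_0$ is $\prod(1+\tau w_{ij}\zeta_{ij})$. Under $\P_0$, $S$ is independent of $Y$ given $Z$, $N^{-1}\sum w_{ij}^2\to V$ in probability, and $\max|\zeta_{ij}|\to0$. So this ratio also has the expansion \eqref{eq:lan}, and $\sum w_{ij}\zeta_{ij}$ is asymptotically normal with variance $V$.

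Both likelihood ratios have mean one and converge in law to a variable of mean one, so they are uniformly integrable. As they differ by $o_P(1)$, the total variation distance between $\P_t$ and $\tilde\P_t$ tends to zero. Also $\P_t$ is contiguous to $\P_0$, so $\bar\rho\to\rho$ under $\P_t$.

Since $L$ is bounded and $I$ is finite, it suffices to prove the bound under $\tilde\P_t$. There, the likelihood ratio of $Z$ and the observed data is the above product restricted to the observed dyads. On these dyads $(u_i-a_q)(v_j-a_\ell)=0$, which means that $w_{ij}=1-u_iv_j$. On the missing dyads $1-u_iv_j=0$. Hence
\[
\frac1N\sum_{ij\ \rm observed}w_{ij}^2=\frac1N\sum(1-u_iv_j)^2\to1+\omega\quad\text{in probability.}
\]
The observed log-likelihood ratio is thus $t\Gamma_n-t^2/\{2(1+\omega)\}+o_P(1)$, with $\Gamma_n$ asymptotically normal of mean zero and variance $1/(1+\omega)$. For such experiments, the H\'ajek--Le Cam theorem \citep[Theorem~3.11.5]{VW} bounds the local asymptotic minimax risk for $t$ from below by $\E L(\sqrt{1+\omega}\,|G|)$.
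\end{proof}

\section{Positive designs}

\begin{proof}[Proof of Theorem~\ref{th:self} i)]
The argument is conditional on an arbitrary $Z$. Choose an integer $K\ge2$ and $\beta>0$ such that $(1-1/K)e^{-2\beta}\ge1-\gamma$. Let the traits $U_i$ be i.i.d.\ uniform on $\{1,\dots,K\}$. Let $\lambda_{ij}$ be the log-likelihood ratio of the single dyad $Y_{ij}$, under $\pi^1$ against $\pi^0$. For $h\in\{0,1\}$, put
\[
L_i^h=\sum_{j\ne i}\Big(\frac{U_j}2-h\Big)\lambda_{ij},\qquad \phi_i^h=\1\{1\le U_i-h\le K-1\}\,e^{L_i^h-\beta}.
\]
Under design $h$, the response probability of node $i$ is $\phi_i^h$ with $L_i^h$ truncated to $[-\beta,\beta]$. This is a $\gamma$-positive self-selection design.

\emph{Step 1: without truncation, the observed laws are equal.} Give $S$ the conditional weights $\prod_i(\phi_i^h)^{S_i}(1-\phi_i^h)^{1-S_i}$. They sum to one but may be negative, so they define a signed law for $(U,Y,S)$. For $A\subset\N$, let $Y_A$ be the collection of dyads with at least one end in $A$, and set
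\[
\mu_h(A,y)=\E_{\pi^h}\Big[\1\{Y_A=y\}\prod_{i\in A}\phi_i^h\Big].
\]
Changing the measure from $\pi^h$ to $\pi^0$ brings a factor $e^{h\lambda_{ij}}$ for each such dyad. Thus $\mu_h(A,y)$ equals $e^{-\beta|A|}\,\P_{\pi^0}(Y_A=y)$ times
\[
\E_U\Big[\prod_{i\in A}\1\{1\le U_i-h\le K-1\}\ \exp\Big(\sum_{\{i,j\}\subset A}\frac{(U_i-h)+(U_j-h)}2\lambda_{ij}+\sum_{i\in A,\,j\notin A}\frac{U_j}2\lambda_{ij}\Big)\Big].
\]
For both values of $h$, the variable $U_i-h$ takes each value in $\{1,\dots,K-1\}$ with probability $1/K$. Hence $\mu_0=\mu_1$. Expanding $\prod_{i\notin O}(1-\phi^h_i)$, we find that the signed probability of $\{\Ob=O,\ Y_O=y\}$ is
\[
\sum_{A\supset O}(-1)^{|A\setminus O|}\sum_{y'\text{ extending }y}\mu_h(A,y'),
\]
which does not depend on $h$.

\emph{Step 2: truncation has a negligible effect.} Drop the index $h$ and let $B=\{i:|L_i|>\beta\}$. The signed and the true conditional laws of $S$ agree when $B=\emptyset$. The quantity $|\phi_i|+|1-\phi_i|$ equals one for $i\notin B$. For $i\in B$, it is at most $\max(1,\phi_i^2)\le e^{2(|L_i|-\beta)}$. So for any $t\ge2$, the $\ell^1$ distance between the two laws of $(U,Y,S)$ is at most
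\begin{equation}\label{eq:trunc}
2\,\E\Big[\1_{B\ne\emptyset}\,e^{2\sum_{i\in B}(|L_i|-\beta)}\Big]\le2\sum_{I\ne\emptyset}\ \sum_{\epsilon\in\{\pm1\}^I}e^{-t\beta|I|}\,\E\,e^{t\sum_{i\in I}\epsilon_iL_i}.
\end{equation}
Let $\delta=c_0\sqrt{p/(n\log n)}$ and $t=4\beta^{-1}\log n$. Under either parameter,
\[
|\lambda_{ij}|\le C\delta/p,\qquad |\E\lambda_{ij}|+\E\lambda_{ij}^2\le C\delta^2/p,
\]
and $t\delta/p=O(\sqrt{\log n/d})\to0$. Given $U$, the sum $\sum_{i\in I}\epsilon_iL_i$ is a linear combination of at most $n|I|$ independent variables $\lambda_{ij}$, with coefficients bounded by $K$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
\[
\E\,e^{t\sum_{i\in I}\epsilon_iL_i}\le\exp\big(CK^2t^2n|I|\delta^2/p\big)\le n^{|I|}
\]
if $c_0$ is small enough. Since $e^{-t\beta}=n^{-4}$, the bound \eqref{eq:trunc} is at most $2\{(1+2n^{-3})^n-1\}=O(n^{-2})$. Together with Step 1, this proves the claim.
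\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:self} ii)]
For $i\in\N_q$, let $G_i=(D_{i\ell}-n_\ell\pi_{q\ell})/(\sigma_{q\ell}\sqrt{n_\ell})$. We have $z_n\asymp\sqrt{\log n}$ and $d^{-1/2}=o(\tau)$. By the Berry--Esseen theorem and Mills' ratio, for each fixed $a\in\mathbb R$,
\[
\P(G_i\ge z_n+a/z_n)=(1+o(1))\,\tau e^{-a}.
\]
These events are independent if $q\ne\ell$. If $q=\ell$, two of them share a single dyad. Their covariance is then $\sigma_{qq}^2$ times the square of a binomial point probability, which is $O(p/d)=O(1/n)$. So the number of these events that occur has variance $O(n)$, and the same is true if we count only nodes with $S_i^0=1$. Since $n\tau\gg\sqrt n$, there is a constant $a$ such that, with probability tending to one:
\begin{itemize}
\item at most $n\tau/2$ nodes of $\N_q$ have $G_i\ge z_n+a/z_n$;
\item at least $2n\tau$ nodes of $\Ob_q$ have $G_i\ge z_n-a/z_n$.
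\end{itemize}
On the event of Lemma~\ref{le:clust}, the number of mislabeled nodes is $m\le C/p=o(n\tau)$, and
\[
\sum_i(\hat D_{i\ell}-D_{i\ell})^2=\|Y(\1_{\hat\N_\ell}-\1_{\N_\ell})\|^2\le Cdm+2n(pm)^2\le Cn .
\]
Hence only $O(nz_n^2/d)=o(n\tau)$ nodes have $|\hat D_{i\ell}-D_{i\ell}|>\sqrt d/z_n$. It follows that
\[
H_{q\ell}=n_\ell\pi_{q\ell}+z_n\sigma_{q\ell}\sqrt{n_\ell}+O_P(\sqrt d/z_n).
\]
By Theorem~\ref{th:adv} i), proved below, $|\hat\N_\ell|=n_\ell(1+O_P(1/d))$ and $\hat\pi_{q\ell}=\pi_{q\ell}(1+O_P(d^{-1/2}))$. Substituting in \eqref{eq:tail} gives an error $O_P(\sqrt d/(nz_n)+z_n/n)$, which is $O_P\big(\sqrt{p/(n\log n)}\big)$.
\end{proof}

\section{Adversarial designs}

\begin{proof}[Proof of Theorem~\ref{th:adv} i)]
Lemma~\ref{le:clust} bounds the number of errors by $C/p=Cn/d$. By \eqref{eq:dens}, each density in \eqref{eq:est} equals $\pi_{q\ell}+O_P(\sqrt{p/n})$. So $\logit\hat\pi_{q\ell}=\logit\pi_{q\ell}+O_P(d^{-1/2})$, and the claim follows.
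\end{proof}

For the lower bound we use the inequality of \citet{Marton}. If $\mu$ is a product law on $m$ finite sets and $\nu$ is any law on the same space, there is a coupling of $\nu$ and $\mu$ in which the expected number of differing coordinates is at most $\sqrt{m\KL(\nu\|\mu)/2}$.

\begin{proof}[Proof of Theorem~\ref{th:adv} ii)]
Given $Z$, we couple graphs $Y^0$ and $Y^1$ with parameters $\pi^0$ and $\pi^1$ so that they differ only inside a small set of nodes.

\emph{Step 1: a rectangle.} Let $A,B$ be disjoint sets of size at most $m\le n$. For $j\in B$, let $P_j^h$ be the law of the column $(Y_{ij})_{i\in A}$ under $\pi^h$, and let $\Lambda_j=dP_j^1/dP_j^0$. For small $c_0$,
\[
\|\Lambda_j-1\|_{L^2(P_j^0)}^2\le(1+Cc_0^2/n)^m-1\le\eta^2,\qquad\text{where }\eta=C'c_0\sqrt{m/n}<1 .
\]
The measure $P_j^0\wedge P_j^1$ therefore has mass at least $1-\eta$. Let $\mu_j$ be its normalization. We can write
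\[
P_j^h=(1-\eta)\mu_j+\eta\nu_j^h,\qquad h=0,1,
\]
where $\nu_j^h$ is a probability with $d\nu_j^h/dP_j^0\le1+|\Lambda_j-1|/\eta$. This density has $L^2$ norm at most $2$, so $\KL(\nu_j^h\|P_j^0)\le\log4$ by Jensen's inequality.

Put each column in a set $B_0$ independently with probability $\eta$. For $j\notin B_0$, draw one column from $\mu_j$ and use it in both graphs. On $A\times B_0$, we must couple the two laws $\bigotimes_{j\in B_0}\nu_j^h$. Each has divergence at most $|B_0|\log4$ from $\bigotimes_{j\in B_0}P_j^0$, and under the latter law the \emph{rows} are independent. Apply Marton's inequality twice, with rows as coordinates, and glue the two couplings. The set $A_0$ of rows in which the graphs differ then satisfies $\E[|A_0|\mid B_0]\le2\sqrt{m|B_0|}$. So the two rectangles agree outside $A_0\times B_0$, and
\[
\E(|A_0|+|B_0|)\le3m\sqrt\eta .
\]

\emph{Step 2: the whole graph.} Bisect $\N$ recursively into nearly equal parts. This partitions the dyads into rectangles. At level $k\ge1$ there are at most $2^{k-1}$ of them, with sides at most $2^{1-k}n$. Couple them independently as in Step 1, and let $\mathcal M$ be the union of all the sets $A_0$ and $B_0$. Then $Y^0_{ij}=Y^1_{ij}$ unless both $i$ and $j$ are in $\mathcal M$, and
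\[
\E|\mathcal M|\le\sum_{k\ge1}3n\big(C'c_0\,2^{(1-k)/2}\big)^{1/2}\le C\sqrt{c_0}\,n .
\]

\emph{Step 3: the designs.} If $|\mathcal M|\le\gamma\min_qn_q$, let $\mathcal M$ be the set of non-respondents. Otherwise let every node respond. Define design $h$ as the conditional law of $S$ given $(Y^h,Z)$. The two sets of observed data coincide in the first case. By Markov's inequality, the second case has probability at most $C\sqrt{c_0}/\gamma+o(1)$, which is less than $\varepsilon$ for small $c_0$.
\end{proof}

\end{document}
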